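\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{Which Orders of Alternation Guarantee a Monotonic Decomposition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

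\begin{abstract}
A bounded submodular set function need not be the sum of an increasing and a decreasing submodular function, nor the difference of two increasing ones. Bérczi, Gehér, Imolay, Lovász and Schwarcz proved that both decompositions exist if the function is weakly $k$-alternating for every $k\geq2$, with components at most $7$ times as large as the function. We determine which of these orders $k$ can be dropped.

For bounded submodular functions, a prescribed set of orders $k\geq3$ guarantees either type of decomposition if and only if it contains an odd number. Our counterexample for the even orders is the cut function of a countable weighted hypergraph with one additional edge of arbitrarily small negative weight. We also find the best possible constant when the smallest prescribed order is an odd number $k\geq5$. It is the same for sums and for differences, and it equals the constant in a Markov-type inequality for concave polynomials of degree less than $k$. It grows as $(2/j_0^2+o(1))k^2$, where $j_0$ is the first positive zero of the Bessel function $J_0$.
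\end{abstract}

\section{Introduction}
\label{sec:intro}

Writing a signed measure as the difference of two measures reduces many problems to the monotone case. It is natural to look for a similar tool for submodular set functions, which are studied both in combinatorial optimization and, since the work of Choquet~\cite{choquet}, in analysis. Lovász~\cite{lovasz} showed that a bounded submodular set function is the sum of an increasing and a decreasing set function, and asked whether the two terms can be chosen to be submodular. Such a representation is called a \emph{monotonic sum-decomposition}. A representation as the difference of two increasing submodular functions is a \emph{monotonic diff-decomposition}.

Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{bgils} showed that neither decomposition exists in general, and they found a sufficient condition for both. Submodularity is the case $k=2$ of a sequence of inequalities on the $k$-th differences of a set function, called the \emph{weakly $k$-alternating} properties. According to \cite[Theorem~6.2 and Corollary~6.5]{bgils}, a bounded function that has these properties for all $k\geq2$ admits both decompositions, and the supremum norms of the components can be kept within a factor $7$ of that of the function.

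There is a wide gap between these two results. The positive one assumes all orders $k\geq3$, while the counterexample to sum-decomposability violates every one of them. Natural functions lie in between. For example, the cut function of a hypergraph is weakly $k$-alternating for every even $k$, but in general for no odd $k$. It has a sum-decomposition for a simple reason: the hyperedges cut by $X$ are those that meet $X$, minus those contained in $X$. One might therefore expect the even orders to be enough for a sum-decomposition. We will see that they are not.

Subsequent work by Wang, Wang and Yue~\cite{wwy} answered two questions from~\cite{bgils}, concerning functions of bounded variation and cut functions of planar graphs. Sign conditions on higher differences of finite set functions were studied earlier by Foldes and Hammer~\cite{fh} and by Ressel~\cite{ressel}. We are not aware of an earlier example without a sum-decomposition that is bounded, submodular and weakly $k$-alternating for even one $k\geq3$.

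\subsection{Our contribution}

For $S\subseteq\{3,4,\dots\}$, let $\cW_S$ be the class of bounded submodular set functions that vanish on the empty set and are weakly $k$-alternating for every $k\in S$. We prove that all members of $\cW_S$ have monotonic sum-decompositions if and only if $S$ contains an odd number, and that the same holds for diff-decompositions (Corollary~\ref{cor:dichotomy}).

The negative half follows from a single example (Theorem~\ref{thm:even}). It is a symmetric, continuous function on the subsets of a countable set that is weakly $k$-alternating for every even $k$ and has neither decomposition. It differs from a hypergraph cut function only in one edge of arbitrarily small negative weight. The new point here is the absence of a sum-decomposition: the counterexample to diff-decomposability in \cite[Section~5.3]{bgils} already satisfies the inequalities of even order.

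Next, we determine how large the components have to be. For an odd number $k\geq3$, put
\begin{equation}\label{eq:kappa}
\kappa_k\coloneqq\max\bigl\{-g'(1)\bigm| g\in\bR[t],\ \deg g<k,\ g(0)=0,\ g''\leq0\text{ and }|g|\leq1\text{ on }[0,1]\bigr\}.
\end{equation}
If $k\in S$, then every member of $\cW_S$ has both decompositions with components at most $\kappa_k$ times as large as the function (Theorem~\ref{thm:upper}). Our main quantitative result is a matching lower bound: if the smallest element of $S$ is an odd number $k\geq5$, then $\kappa_k$ is best possible for both types of decomposition, already over finite domains (Theorem~\ref{thm:sharp}). Moreover,
\[
\kappa_k=\Bigl(\frac{2}{j_0^2}+o(1)\Bigr)k^2,
\]
where $j_0=2.4048\dots$ is the first positive zero of the Bessel function $J_0$.

In the upper bound, one of the components is additive. The lower bound thus says that for these classes, allowing an arbitrary decreasing submodular component gains nothing in the worst case. The obvious candidates $g(|X|/n)$ on $n$ elements cannot show this, since they have small sum-decompositions, obtained by cutting $g$ at its maximum (see \cite[Section~2]{bgils}). We instead transfer the extremal polynomial to a pseudorandom graph with no large cliques, and attach a hypergraph of girth at least $4$ that restricts the decreasing component.

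\medskip

Section~\ref{sec:prelim} fixes notation and collects the tools. Section~\ref{sec:even} contains the counterexample for even orders. The upper bound for odd orders is proved in Section~\ref{sec:odd}, and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:open} lists two open problems.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}
We write $[n]=\{1,\dots,n\}$, and we use $X+v$ and $X-v$ for adding and removing an element. Set functions are real-valued and defined on a set algebra $(J,\cB)$. When $J$ is finite, we take $\cB=2^J$. We put $\|\varphi\|=\sup_{X\in\cB}|\varphi(X)|$. The function $\varphi$ is \emph{submodular} if $\varphi(X)+\varphi(Y)\geq\varphi(X\cap Y)+\varphi(X\cup Y)$ for all $X,Y\in\cB$, and \emph{modular} if equality always holds. A \emph{charge} is a modular function that vanishes on $\emptyset$. We call $\varphi$ \emph{symmetric} if $\varphi(X)=\varphi(J\setminus X)$ for all $X$.

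\paragraph{Alternation and multilinear polynomials.}
Following~\cite{bgils}, a function $\varphi$ with $\varphi(\emptyset)=0$ is \emph{weakly $k$-alternating} if
\[
V_\varphi(A_0;A_1,\dots,A_k)\coloneqq\sum_{I\subseteq[k]}(-1)^{|I|}\varphi\Bigl(A_0\cup\bigcup_{i\in I}A_i\Bigr)\leq0
\]
for all pairwise disjoint $A_0,\dots,A_k\in\cB$. For $k=2$, this inequality is submodularity.

Let $J$ be finite. We identify a set $X$ with its characteristic vector $\one_X$, and a set function with the multilinear polynomial that interpolates it. A value of this polynomial on $[0,1]^J$ is a convex combination of values of the set function. Modular functions correspond to polynomials of degree at most $1$. For $L\subseteq J$, we write $x^L=\prod_{v\in L}x_v$ and $\bar x^L=\prod_{v\in L}(1-x_v)$, and $\partial_L$ denotes the mixed partial derivative in the variables indexed by $L$.

A function with $\varphi(\emptyset)=0$ is weakly $k$-alternating if and only if
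\begin{equation}\label{eq:alt}
(-1)^k\partial_L\varphi\leq0\quad\text{on $\{0,1\}^J$, or equivalently on $[0,1]^J$, whenever $|L|=k$.}
\end{equation}
Indeed, \eqref{eq:alt} is the case when $A_1,\dots,A_k$ are singletons. The general case follows by repeated use of
\[
V_\varphi(A_0;A\cup A',A_2,\dots,A_k)=V_\varphi(A_0;A,A_2,\dots,A_k)+V_\varphi(A_0\cup A;A',A_2,\dots,A_k).
\]
For disjoint sets $A,B\subseteq J$, the polynomial $g(t)=\varphi(\one_A+t\one_B)$ satisfies
\begin{equation}\label{eq:line}
g^{(k)}(t)=k!\sum_{L\subseteq B,\,|L|=k}\partial_L\varphi(\one_A+t\one_B).
\end{equation}

\paragraph{Monotonic decompositions.}
Let $\varphi(\emptyset)=0$. In a \emph{monotonic sum-decomposition} $\varphi=\varphi_1+\varphi_2$, the function $\varphi_1$ is increasing and $\varphi_2$ is decreasing. In a \emph{monotonic diff-decomposition} $\varphi=\varphi_1-\varphi_2$, both are increasing. In either case, $\varphi_1$ and $\varphi_2$ are required to be submodular and to vanish on $\emptyset$. The decomposition is \emph{$c$-bounded} if $\|\varphi_1\|,\|\varphi_2\|\leq c\|\varphi\|$. We denote by $c_+(S)$ the infimum of those $c$ for which every member of $\cW_S$ has a $c$-bounded monotonic sum-decomposition. The constant $c_-(S)$ is defined in the same way for diff-decompositions.

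We use the following bound from the proof of \cite[Theorem~5.10]{bgils}. If $\varphi=\varphi_1-\varphi_2$ is a monotonic diff-decomposition on $2^J$ and $U\subseteq J$ is finite, then
\begin{equation}\label{eq:diff}
\varphi_2(J)\geq\sum_{v\in U}\bigl(\varphi_2(J)-\varphi_2(J-v)\bigr)\geq\sum_{v\in U}\bigl(\varphi(J-v)-\varphi(J)\bigr).
\end{equation}
The first inequality holds because $\varphi_2$ is nonnegative and submodular, and the second because $\varphi_1$ is increasing.

We call $\chi$ a \emph{summand} of $\varphi$ if both $\chi$ and $\varphi-\chi$ are submodular. Adding a modular function to $\varphi$ does not change its summands. Over a finite domain, a summand satisfies $\partial_{uv}\varphi\leq\partial_{uv}\chi\leq0$ for distinct $u,v$. Hence, as in \cite[Lemma~5.3]{bgils},
\begin{equation}\label{eq:zero}
\partial_{uv}\varphi(X)=0\quad\text{implies}\quad\partial_{uv}\chi(X)=0.
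\end{equation}

\paragraph{Hypergraphs.}
A \emph{cycle of length $n\geq2$} in a hypergraph $(V,\cE)$ consists of distinct vertices $v_1,\dots,v_n$ and distinct hyperedges $F_1,\dots,F_n$ with $v_i,v_{i+1}\in F_i$, where $v_{n+1}=v_1$. The hypergraph has \emph{girth at least $4$} if it has no cycle of length $2$ or $3$. A \emph{transversal} is a vertex set that meets every hyperedge. The hypergraph is \emph{$2$-colorable} if some $2$-coloring of $V$ leaves no hyperedge monochromatic. It is \emph{critical} if it is not $2$-colorable, but becomes so after the deletion of any hyperedge. We need a special case of a classical result~\cite{eh}, and recall its short proof.

\begin{prop}[Erdős and Hajnal]\label{prop:eh}
For every $r\geq2$, there is a finite $r$-uniform hypergraph $(V,\cE)$ of girth at least $4$ in which every set of at least $|V|/2$ vertices contains a hyperedge.
\end{prop}
\begin{proof}
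Choose each $r$-subset of $[n]$ independently with probability $n^{5/4-r}$. The expected number of cycles of length $2$ or $3$ is $O(n^{3/4})$. The probability that some set of at least $n/4$ vertices contains no hyperedge is at most $2^n\exp(-\Omega(n^{5/4}))$. For large $n$, we can therefore fix an outcome with no such set and with at most $n/2$ short cycles. Now delete a vertex of each short cycle, together with the hyperedges containing it.
\end{proof}

Such a hypergraph is not $2$-colorable, so it contains a critical one. The girth condition will be used only through the following lemma.

\begin{lem}\label{lem:girth}
Let $(V,\cE)$ be a finite $r$-uniform hypergraph of girth at least $4$, where $r\geq2$. Let $N\geq1$, $Y=V\times[N]$, and $\hat F=F\times[N]$ for $F\in\cE$. If $C\geq0$, then every summand $\chi$ of $-C\sum_{F\in\cE}\bar y^{\hat F}$ on $Y$ is the sum of a modular function and $-\sum_{F\in\cE}\alpha_F\bar y^{\hat F}$, for some $\alpha_F\geq0$.
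\end{lem}
\begin{proof}
Expand $\chi=\sum_{L\subseteq Y}c_L\bar y^L$. Suppose that $|L|\geq2$ and $c_L\neq0$, and take distinct $i,j\in L$. The coefficient $c_L=(-1)^{|L|}\partial_L\chi(Y)$ is a signed sum of the values $\partial_{ij}\chi(W)$ with $Y\setminus L\subseteq W\subseteq Y\setminus\{i,j\}$. One of these values is nonzero. By~\eqref{eq:zero}, some $\hat F$ contains $i$ and $j$ and avoids the corresponding $W$, so $\hat F\subseteq L$.

It follows that $L=U\times[N]$, where $U$ is a union of hyperedges and any two vertices of $U$ lie in a common hyperedge. Take a hyperedge $F\subseteq U$ and distinct $v_1,v_2\in F$. If there were a vertex $v_3\in U\setminus F$, then $F$ and the hyperedges through $v_1,v_3$ and through $v_2,v_3$ would give a cycle of length $2$ or $3$. Thus $L=\hat F$. Finally, for distinct $i,j\in\hat F$ we have $c_{\hat F}=\partial_{ij}\chi(Y\setminus\hat F)\leq0$.
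\end{proof}

\section{Even orders}
\label{sec:even}

In this section, we show that all even orders together do not guarantee a monotonic decomposition. We first construct finite functions with only trivial summands, and then combine them into one function on a countable set.

\subsection{Cut functions with one negative edge}

For a nonempty finite set $K$, let $d_K=1-x^K-\bar x^K$ be the cut function of the single hyperedge $K$. If $L\subseteq K$ is nonempty and $|L|$ is even, then
\begin{equation}\label{eq:cut}
\partial_Ld_K=-x^{K\setminus L}-\bar x^{K\setminus L}\leq0.
\end{equation}
Let $H=(V,\cE)$ be a finite critical $r$-uniform hypergraph of girth at least $4$, where $r\geq2$. We add two new elements $a,b$ to every hyperedge and join them by an edge of weight $-1/2$. This gives the following symmetric function on $V+a+b$:
\[
\varphi_H\coloneqq\sum_{F\in\cE}d_{F+a+b}-\tfrac12d_{\{a,b\}}.
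\]

\begin{lem}\label{lem:rigid}
The function $\varphi_H$ is weakly $k$-alternating for every even $k\geq2$, and $0\leq\varphi_H\leq|\cE|$. Every summand of $\varphi_H$ is the sum of a modular function and $\gamma\varphi_H$, for some $\gamma\in[0,1]$.
\end{lem}
\begin{proof}
By~\eqref{eq:cut}, condition~\eqref{eq:alt} only needs to be checked for $L=\{a,b\}$. We have
\begin{equation}\label{eq:ab}
\partial_{ab}\varphi_H=1-\sum_{F\in\cE}\bigl(x^F+\bar x^F\bigr).
\end{equation}
At a $0$--$1$ vector, the sum counts monochromatic hyperedges. Since $H$ is not $2$-colorable, $\partial_{ab}\varphi_H\leq0$. The bound $\varphi_H\leq|\cE|$ is clear, and a symmetric submodular function vanishing on $\emptyset$ is nonnegative.

Let $\chi$ be a summand. If we fix $(x_a,x_b)$ to be $(0,0)$, then $\varphi_H$ becomes $|\cE|-\sum_F\bar x^F$. For $(1,1)$ it becomes $|\cE|-\sum_Fx^F$, and in the other two cases it is constant. We apply Lemma~\ref{lem:girth} with $N=1$ to these restrictions, complementing all variables in the case $(1,1)$. This gives numbers $\alpha_F,\beta_F$ for which
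\[
\chi'\coloneqq\chi+\sum_{F\in\cE}\bigl(\alpha_Fx^{F+a+b}+\beta_F\bar x^{F+a+b}\bigr)
\]
is modular on $V$ for each fixed $(x_a,x_b)\in\{0,1\}^2$.

Consequently, for $v\in V$, the derivative $\partial_{av}\chi'$ depends only on $x_b$. At the sets $\{b\}$ and $V$, the derivative $\partial_{av}$ of each of $x^{F+a+b}$ and $\bar x^{F+a+b}$ vanishes. The same is then true for $\varphi_H$, for $\chi$ by~\eqref{eq:zero}, and hence for $\chi'$. These two sets cover both values of $x_b$, so $\partial_{av}\chi'\equiv0$. Similarly, $\partial_{bv}\chi'\equiv0$. Thus $\chi'$ is the sum of a modular function and $\gamma x_ax_b$ for some $\gamma$, and
\[
\partial_{ab}\chi=\gamma-\sum_{F\in\cE}\bigl(\alpha_Fx^F+\beta_F\bar x^F\bigr).
\]

Since $H$ is critical, each $F\in\cE$ is the only monochromatic hyperedge in some coloring. The expression~\eqref{eq:ab} vanishes at this coloring and at the opposite one. By~\eqref{eq:zero}, we get $\alpha_F=\beta_F=\gamma$, so $\chi-\gamma\varphi_H$ is modular. Finally, $\gamma\varphi_H$ and $(1-\gamma)\varphi_H$ are both submodular while $\varphi_H$ is not modular, which implies $\gamma\in[0,1]$.
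\end{proof}

The use of criticality in the last step is modeled on the odd cycle inequalities of the cut polytope~\cite{bm}.

\subsection{The counterexample}

\begin{thm}\label{thm:even}
For every $\varepsilon>0$, there exist a countable set $J$, a hypergraph on $J$ with finite hyperedges and nonnegative weights $w$ of total sum $1$, elements $a,b\in J$, and $0<\delta\leq\varepsilon$ such that
\[
\varphi=\sum_Kw(K)\,d_K-\delta\,d_{\{a,b\}}
\]
has the following properties.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item It is symmetric, takes values in $[0,1]$, and is continuous in the product topology of $2^J$.
\item It is weakly $k$-alternating for every even $k\geq2$. In particular, it is submodular.
\item It has neither a monotonic sum-decomposition nor a monotonic diff-decomposition.
\end{enumerate}
\end{thm}
\begin{proof}
For $n\geq1$, let $H_n=(V_n,\cE_n)$ be a finite critical $r_n$-uniform hypergraph of girth at least $4$, where $r_n\geq\max\{4^n,1/\varepsilon\}$ and the sets $V_n$ are pairwise disjoint. A random coloring shows that $|\cE_n|\geq2^{r_n-1}\geq1/\varepsilon$. We use the same two new elements $a,b$ for all $n$, and put $J_n=V_n+a+b$, $J=\bigcup_nJ_n$ and $w_n=2^{-n}/|\cE_n|$. Define
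\[
\varphi(X)=\sum_{n\geq1}w_n\,\varphi_{H_n}(X\cap J_n).
\]
This function has the required form with $\delta=\frac12\sum_nw_n\leq\varepsilon$. The $n$-th term takes values in $[0,2^{-n}]$ and depends on finitely many coordinates, so (i) and (ii) follow from Lemma~\ref{lem:rigid}. Observe that
\begin{equation}\label{eq:degrees}
\sum_{v\in V_n}\varphi(J-v)=\sum_{v\in V_n}w_n\varphi_{H_n}(\{v\})=w_nr_n|\cE_n|\geq2^n.
\end{equation}
As $\varphi(J)=0$ and $n$ is arbitrary, \eqref{eq:diff} rules out a monotonic diff-decomposition.

Suppose that $\varphi=\varphi_1+\varphi_2$ is a monotonic sum-decomposition, and fix $n$. For each $i\neq n$, choose a color class $Z_i\subseteq V_i$ of a coloring of $H_i$ with exactly one monochromatic hyperedge. Let $Z=\bigcup_{i\neq n}Z_i$. By~\eqref{eq:ab}, the terms with $i\neq n$ contribute a modular function to $X\mapsto\varphi(Z\cup X)$ on $J_n$. Lemma~\ref{lem:rigid} therefore gives $\gamma\in[0,1]$ and a charge $\mu$ on $J_n$ with
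\[
\varphi_1(Z\cup X)=\varphi_1(Z)+\gamma w_n\varphi_{H_n}(X)+\mu(X)\qquad\text{for all }X\subseteq J_n.
\]
Since $\varphi_1$ is increasing, comparing $X=J_n$ with $X=J_n-v$ yields
\[
\mu(\{v\})\geq\gamma w_n\varphi_{H_n}(\{v\})\geq0\qquad\text{for }v\in J_n.
\]
Since $\varphi-\varphi_1$ is decreasing, comparing $X=\emptyset$ with $X=\{v\}$ yields
\[
\mu(\{v\})\geq(1-\gamma)w_n\varphi_{H_n}(\{v\})\qquad\text{for }v\in V_n.
\]
Thus $\mu$ is nonnegative and $\mu(\{v\})\geq\frac12w_n\varphi_{H_n}(\{v\})$ for $v\in V_n$. By~\eqref{eq:degrees},
\[
\varphi_1(J)\geq\varphi_1(Z\cup J_n)-\varphi_1(Z)=\mu(J_n)\geq2^{n-1}.
\]
This cannot hold for every $n$.
\end{proof}

\begin{rem}
Without the negative edge, the function in Theorem~\ref{thm:even} is the sum of $\sum_Kw(K)(1-\bar x^K)$ and $-\sum_Kw(K)x^K$. This is a monotonic sum-decomposition, and it is $1$-bounded because the set $\{a\}$ cuts every hyperedge. An arbitrarily small change in the weight of one edge can thus preserve submodularity and destroy all monotonic sum-decompositions.
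\end{rem}

\section{Odd orders}
\label{sec:odd}

We now show that a single odd order suffices. The idea is to restrict the multilinear polynomial to a line and apply a Markov-type inequality, as Filmus, Hatami, Keller and Lifshitz~\cite{fhkl} did for functions of bounded degree. Our functions may have arbitrarily large degree, so we need an inequality that assumes only a sign condition on the $k$-th derivative.

\subsection{An extremal problem for concave polynomials}

Markov-type inequalities under shape constraints are known to be governed by zeros of orthogonal polynomials, see~\cite{ks}. We prove the variant that we need by the classical method of Gauss quadrature and Hermite interpolation. Recall from \cite[Section~3.4]{szego} that if $\nu$ is an integrable weight, positive on $(0,1)$, then for every $m\geq1$ there are nodes $0<\xi_1<\dots<\xi_m<1$ and numbers $\lambda_i>0$ such that $\int_0^1p\nu=\sum_i\lambda_ip(\xi_i)$ whenever $\deg p\leq2m-1$. All integrals below are over $[0,1]$.

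\begin{lem}\label{lem:markov}
Let $k=2m+1\geq3$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item If a polynomial $g$ of any degree satisfies $g(0)\geq0$, and $g''\leq0$, $g^{(k)}\geq0$ and $|g|\leq1$ on $[0,1]$, then $g(1)-g'(1)\leq\kappa_k-1$.
\item The maximum in~\eqref{eq:kappa} is attained by a polynomial $g_*$ with $g_*''=-Q^2$, where $Q$ has degree $m-1$, a positive leading coefficient, and $m-1$ distinct zeros in $(0,1)$.
\item As $k\to\infty$ through odd numbers, $\kappa_k=(2/j_0^2+o(1))k^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $G(s,t)=\min\{s(1-t),t(1-s)\}$. For a polynomial $w$, put $U_w(s)=\int G(s,t)w(t)\,dt$. Then
\[
U_w''=-w,\qquad U_w(0)=U_w(1)=0,\qquad -U_w'(1)=\int tw.
\]
Let $\cP$ be the cone of polynomials of degree at most $2m-2$ that are nonnegative on $[0,1]$. Define
\[
M(w)=\max_{s\in[0,1]}\frac{U_w(s)}{1+s},\qquad D=\max\Bigl\{\int tw\Bigm|w\in\cP,\ M(w)\leq1\Bigr\}.
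\]
The function $M$ is continuous, positively homogeneous, and positive on $\cP\setminus\{0\}$. Hence $D$ is attained at some $w_*$ with $M(w_*)=1$. Being strictly concave, $U_{w_*}$ touches the line $1+s$ at a unique point $\tau\in(0,1)$. Put $\beta=D/(1+\tau)$ and
\[
\Lambda(w)=\beta U_w(\tau)-\int tw=\int\omega w,\qquad\text{where }\omega(t)=\beta G(\tau,t)-t.
\]
Note that $\Lambda(w_*)=0$.

\begin{cl}\label{cl:first}
$\Lambda(w)\geq0$ for every $w\in\cP$.
\end{cl}
\begin{claimproof}
For $\varepsilon>0$, let $s_\varepsilon$ attain the maximum in $M(w_*+\varepsilon w)$. Then
\[
D+\varepsilon\int tw\leq D\cdot M(w_*+\varepsilon w)\leq D+\varepsilon D\,\frac{U_w(s_\varepsilon)}{1+s_\varepsilon}.
\]
By the uniqueness of $\tau$, we have $s_\varepsilon\to\tau$ as $\varepsilon\to0$, and the claim follows.
\end{claimproof}

The function $\omega$ is linear on $[0,\tau]$ and on $[\tau,1]$, with $\omega(0)=0$ and $\omega(1)=-1$. Since $\Lambda(1)\geq0$, we must have $\omega(\tau)>0$, that is,
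\begin{equation}\label{eq:beta}
\beta(1-\tau)>1.
\end{equation}
Thus $\omega(t)=(t_0-t)\nu(t)$, where $t_0\in(\tau,1)$ and $\nu$ is continuous on $[0,1]$ and positive on $(0,1]$. Gauss quadrature for $\nu$ gives
\begin{equation}\label{eq:gauss}
\Lambda(w)=\sum_{i=1}^m\lambda_i(t_0-\xi_i)w(\xi_i)\qquad\text{whenever }\deg w\leq2m-2.
\end{equation}
Let $R(t)=\prod_{i<m}(t-\xi_i)$. Claim~\ref{cl:first} applied to $R^2$ shows that $t_0\geq\xi_m$. Now $\Lambda(w_*)=0$ forces $w_*$ to vanish at $\xi_1,\dots,\xi_{m-1}$. These are multiple zeros because $w_*\geq0$, so $w_*=Q^2$ for a positive multiple $Q$ of $R$. Using $\Lambda(w_*)=0$ once more, we get $t_0=\xi_m$.

\begin{cl}\label{cl:second}
$\Lambda(w)\geq0$ for every polynomial $w$ with $w\geq0$ and $w^{(2m-1)}\leq0$ on $[0,1]$.
\end{cl}
\begin{claimproof}
Let $p$ be the polynomial of degree at most $2m-2$ that has the same values as $w$ at $\xi_1,\dots,\xi_m$ and the same derivatives at $\xi_1,\dots,\xi_{m-1}$. By the remainder formula of Hermite interpolation, for each $t\in[0,1]$ there is a $\zeta\in[0,1]$ with
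\[
w(t)-p(t)=\frac{w^{(2m-1)}(\zeta)}{(2m-1)!}\,R(t)^2(t-\xi_m).
\]
Since $t_0=\xi_m$, this implies $\omega\cdot(w-p)\geq0$. Hence $\Lambda(w)\geq\Lambda(p)$, and $\Lambda(p)\geq0$ by~\eqref{eq:gauss}.
\end{claimproof}

Let $g$ be as in (a), and put $w=-g''$. Then $U_w(s)=g(s)-(1-s)g(0)-sg(1)$. Claim~\ref{cl:second} and~\eqref{eq:beta} give
\[
g(1)-g'(1)=g(0)+\int tw\leq g(0)+\beta U_w(\tau)\leq g(0)+\beta\bigl(1+\tau-(1-\tau)g(0)\bigr)\leq D.
\]
In particular, $\kappa_k\leq D+1$. On the other hand, $g_*(t)=U_{w_*}(t)-t$ is admissible in~\eqref{eq:kappa} and has $-g_*'(1)=D+1$. Therefore $\kappa_k=D+1$, which proves (a) and (b).

For (c), let $\theta_n$ be the largest node of the $n$-point Gauss quadrature for the constant weight on $[0,1]$. The asymptotics of the largest zero of the Legendre polynomial \cite[Theorem~8.1.2]{szego} give $1-\theta_n=(1+o(1))j_0^2/(4n^2)$. By the quadrature formula,
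\begin{equation}\label{eq:legendre}
(1-\theta_n)\int p\leq\int(1-t)p\qquad\text{if $p\geq0$ on $[0,1]$ and $\deg p\leq2n-2$.}
\end{equation}
Equality holds if $p$ has double zeros at the other $n-1$ nodes.

Take $w\in\cP$ attaining equality for $n=m$, scaled so that $\int(1-t)w=2$. Then $U_w(s)\leq2s\leq1+s$, and so
\[
D\geq\int tw=\frac{2}{1-\theta_m}-2.
\]
For the other direction, let $N=\lceil\sqrt m\rceil$ and $s=N/(N+1)$. On $[0,1]$ we have
\[
t-t^N\leq Nt(1-t)\leq2N\,G(\tfrac12,t),\qquad t^N(1-t)\leq\min\{1-t,t/N\}=G(s,t)/s.
\]
As $M(w_*)=1$, these imply $\int(t-t^N)w_*\leq3N$ and $\int(1-t)t^Nw_*\leq2+1/N$. Applying~\eqref{eq:legendre} to $t^Nw_*$, we obtain
\[
D\leq3N+\frac{2+1/N}{1-\theta_{m+N}}.
\]
Both bounds on $D$ are $(8/j_0^2+o(1))m^2$, which proves (c).
\end{proof}

\subsection{The upper bound}

\begin{thm}\label{thm:upper}
Let $k\geq3$ be odd, and let $\varphi$ be a bounded, submodular, weakly $k$-alternating function on a set algebra $(J,\cB)$. Then there is a nonnegative charge $\mu$ such that $\varphi+\mu$ is increasing and $\|\mu\|,\|\varphi+\mu\|\leq\kappa_k\|\varphi\|$. In particular, $\varphi$ has $\kappa_k$-bounded monotonic sum- and diff-decompositions.
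\end{thm}
\begin{proof}
We may assume that $\|\varphi\|=1$. Suppose first that $J$ is finite. Let $B=\{v\in J\mid\partial_v\varphi(J)<0\}$ and
\[
\mu(X)=-\sum_{v\in X\cap B}\partial_v\varphi(J).
\]
By submodularity, each $\partial_v\varphi$ is smallest at $J$. Hence $\varphi+\mu$ is increasing, and in particular $\varphi(J\setminus B)\geq0$. By~\eqref{eq:alt} and~\eqref{eq:line}, the polynomial $g(t)=\varphi(\one_{J\setminus B}+t\one_B)$ satisfies the assumptions of Lemma~\ref{lem:markov}(a). Thus
\[
\varphi(J)+\mu(J)=g(1)-g'(1)\leq\kappa_k-1,
\]
which also gives $\mu(J)\leq\kappa_k$.

The general case follows by the compactness argument of \cite[Section~5.1]{bgils}. For a finite subalgebra of $\cB$, consider those $\mu\in[0,\kappa_k]^{\cB}$ with $\varphi(J)+\mu(J)\leq\kappa_k$ for which $\mu$ is a charge and $\varphi+\mu$ is increasing on the subalgebra. They form a closed set, which is nonempty by the finite case and shrinks as the subalgebra grows. By Tychonoff's theorem, these sets have a common point $\mu$. The two decompositions are $\varphi=(\varphi+\mu)+(-\mu)$ and $\varphi=(\varphi+\mu)-\mu$.
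\end{proof}

Theorems~\ref{thm:even} and~\ref{thm:upper} together give the following characterization.

\begin{cor}\label{cor:dichotomy}
For $S\subseteq\{3,4,\dots\}$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item every member of $\cW_S$ has a monotonic sum-decomposition,
\item every member of $\cW_S$ has a monotonic diff-decomposition,
\item $S$ contains an odd number.
\end{enumerate}
\end{cor}

\section{The matching lower bound}
\label{sec:lower}

This section shows that $\kappa_k$ cannot be improved for odd $k\geq5$. Our plan is to make the decreasing component a common summand of two nearby functions, and then to show that it has to behave like a charge. The first step is carried out by a construction in Section~\ref{sec:forcing}. The second needs a bound on the degree of the summands, which comes from the graphs of Section~\ref{sec:lifting}.

\subsection{Restricting the decreasing component}
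\label{sec:forcing}

We start with a gadget that will replace one element of the ground set.

\begin{lem}\label{lem:gadget}
For every $\varepsilon>0$, there exist a finite set $Y$, set functions $\ell$ and $\sigma$ on $Y$, a number $p\in(0,1)$, and a random set $Z\subseteq Y$ with the following properties.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item The function $\ell$ is increasing and modular, $\ell(Y)=1$, and $\sigma(Y)=0$.
\item We have $\max\{0,-\ell\}\leq\sigma\leq\varepsilon$, and $(-1)^{|L|}\partial_L\sigma\geq0$ for all $L\subseteq Y$.
\item We have $\ell(Z)=\sigma(Z)=0$ with probability $1$, and $\Pr[i\in Z]=p$ for all $i\in Y$.
\item If $C\geq0$ and $\chi$ is a decreasing summand of $-C\sigma$ with $\chi(\emptyset)-\chi(Y)\leq M$, then $\chi$ is within $\varepsilon pM$ of a modular function in the supremum norm.
\end{enumerate}
\end{lem}
\begin{proof}
Take the hypergraph $(V,\cE)$ of Proposition~\ref{prop:eh} with $r\geq1+2/\varepsilon$. Choose a probability distribution $\lambda$ on $V$ that maximizes the minimum weight of a transversal, and call this minimum $p_0$. Every transversal has more than $|V|/2$ vertices, so $1/2\leq p_0\leq1$. By the minimax theorem, there is a random transversal $T$ with $\Pr[v\in T]\leq p_0$ for all $v\in V$. By adding vertices to $T$ at random, we may assume that all these probabilities equal $p_0$. Then $\bE\lambda(T)=p_0$, and hence $\lambda(T)=p_0$ with probability $1$.

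For an integer $N\geq2$, let $Y=V\times[N]$, $\hat F=F\times[N]$ and $p=p_0/N$. Define
\[
\ell=\frac1{1-p}\Bigl(\sum_{(v,n)\in Y}\frac{\lambda(v)}N\,y_{(v,n)}-p\Bigr),\qquad\sigma=\frac p{1-p}\sum_{F\in\cE}\bar y^{\hat F}.
\]
We take $N$ large enough that $\sigma\leq\varepsilon$. Property (i) and the signs of $\sigma$ and its derivatives are clear. If $W\subseteq Y$ meets every $\hat F$, then its projection to $V$ is a transversal, so $\ell(W)\geq0$. Otherwise, $\sigma(W)\geq p/(1-p)\geq-\ell(W)$. This proves (ii). For (iii), take $Z=T\times\{n\}$, where $n\in[N]$ is uniform and independent of $T$.

Let $\chi$ be as in (iv). By Lemma~\ref{lem:girth},
\[
\chi=\chi(Y)+\sum_{i\in Y}b_i(1-y_i)-\sum_{F\in\cE}\alpha_F\bar y^{\hat F}
\]
with $\alpha_F\geq0$. So $\chi$ is within $A\coloneqq\sum_F\alpha_F$ of a modular function. Since $\partial_i\chi(\emptyset)\leq0$, we have $b_i\geq\sum_{F\colon i\in\hat F}\alpha_F$. Summing over $i$ gives
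\[
M\geq\chi(\emptyset)-\chi(Y)=\sum_{i\in Y}b_i-A\geq(rN-1)A\geq\frac{2N}{\varepsilon}A\geq\frac{A}{\varepsilon p}.\qedhere
\]
\end{proof}

The components of a sum-decomposition inherit the vanishing second derivatives of the decomposed function. The next lemma shows that the decreasing component can be made to inherit those of a second function as well.

\begin{lem}\label{lem:forcing}
Let $S\subseteq\{3,4,\dots\}$, and assume that every member of $\cW_S$ over a finite domain has a $c$-bounded monotonic sum-decomposition. Let $\psi_0,\psi_1$ be set functions on a finite set $J$ that vanish on $\emptyset$. Suppose that, for a new element $e$, the function
\[
\psi(x,x_e)=(1-x_e)\psi_0(x)+x_e\psi_1(x)
\]
on $J+e$ belongs to $\cW_S$. Then $\psi_1$ has a monotonic sum-decomposition whose decreasing component $\chi$ satisfies $\|\chi\|\leq c\|\psi\|$ and
\[
\partial_{uv}\chi(X)=0\quad\text{whenever}\quad\partial_{uv}\psi_0(X)=0.
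\]
\end{lem}
\begin{proof}
Let $C=\max_{L\subseteq J}\|\partial_L(\psi_1-\psi_0)\|$ and $P(x)=C\prod_{v\in J}(2-x_v)$. Then $(-1)^{|L|}\partial_LP\geq C$ for every $L\subseteq J$. For $\varepsilon>0$, take the gadget of Lemma~\ref{lem:gadget}, and define a set function on the disjoint union of $J$ and $Y$ by
\[
\Psi(x,y)=\psi\bigl(x,\ell(y)\bigr)-P(x)\sigma(y)+P(\emptyset)\sigma(\emptyset).
\]
This polynomial is multilinear and vanishes on the empty set. Since $-\varepsilon\leq\ell\leq1$ and $0\leq\sigma\leq\varepsilon$, we have $\|\Psi\|\leq\|\psi\|+O(\varepsilon)$, where the implied constant depends only on $\psi$.

\begin{cl}
$\Psi\in\cW_S$.
\end{cl}
\begin{claimproof}
Let $j\in S\cup\{2\}$, and let $L\subseteq J$ and $L'\subseteq Y$ satisfy $|L|+|L'|=j$. We evaluate $(-1)^j\partial_{L\cup L'}\Psi$ at a $0$--$1$ vector $(x,y)$. The contribution of $-P\sigma$ is nonpositive, and it is at most $-C\sigma(y)$ if $L'=\emptyset$.

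Consider the contribution of $\psi(x,\ell(y))$. It is zero if $|L'|\geq2$. If $|L'|=1$, it is a nonnegative multiple of $(-1)^j\partial_{L+e}\psi\leq0$. If $L'=\emptyset$ and $\ell(y)\geq0$, it is nonpositive by~\eqref{eq:alt} for $\psi$. Finally, if $L'=\emptyset$ and $\ell(y)<0$, it equals
\[
(-1)^j\partial_L\psi_0(x)+\ell(y)\,(-1)^j\partial_L(\psi_1-\psi_0)(x)\leq C|\ell(y)|\leq C\sigma(y).
\]
The total is nonpositive in every case.
\end{claimproof}

By assumption, $\Psi$ has a monotonic sum-decomposition whose decreasing component $\Psi_2$ takes values in $[-M,0]$, where $M=c\|\Psi\|$. For every $X\subseteq J$, the function $\Psi_2(X,\cdot)$ is a decreasing summand of $-P(X)\sigma$. By Lemma~\ref{lem:gadget}(iv), it is within $\varepsilon pM$ of a modular function.

Suppose that $\partial_{uv}\psi_0(X)=0$, and put $h=-\partial_{uv}\Psi_2(X,\cdot)$. This is a nonnegative set function on $Y$, and it is within $4\varepsilon pM$ of a modular function $h_0$. Since $\ell(Z)=\sigma(Z)=0$, we have $\partial_{uv}\Psi(X,Z)=0$, and so $h(Z)=0$ by~\eqref{eq:zero}. As $h_0$ is modular and every element belongs to $Z$ with probability $p$, we have $\bE h_0(Z)=(1-p)h_0(\emptyset)+p\,h_0(Y)$. Therefore
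\begin{equation}\label{eq:small}
p\,h(Y)\leq(1-p)h(\emptyset)+p\,h(Y)\leq\bE h_0(Z)+4\varepsilon pM\leq8\varepsilon pM.
\end{equation}

The function $\Psi(\cdot,Y)$ equals $\psi_1$ up to a constant. Hence $\chi_\varepsilon=\Psi_2(\cdot,Y)-\Psi_2(\emptyset,Y)$ is the decreasing component of a monotonic sum-decomposition of $\psi_1$, and $\|\chi_\varepsilon\|\leq M$. By~\eqref{eq:small}, $|\partial_{uv}\chi_\varepsilon(X)|\leq8\varepsilon M$ whenever $\partial_{uv}\psi_0(X)=0$. The functions $\chi_\varepsilon$ are defined on the fixed finite set $J$ and remain bounded as $\varepsilon\to0$. Any limit point $\chi$ has the required properties.
\end{proof}

\subsection{From polynomials to graphs without large cliques}
\label{sec:lifting}

We use the orthogonality graphs over finite fields constructed in~\cite{bip}. The following properties are proved in Section~2 of that paper.

\begin{prop}[Bishnoi, Ihringer and Pepe]\label{prop:bip}
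For $n\geq2$ and odd prime powers $q$, there are $K_n$-free graphs $\Gamma(n,q)$ with $(1+o(1))q^{n-1}/2$ vertices as $q\to\infty$. For $n\geq3$, the neighborhood of every vertex induces a copy of $\Gamma(n-1,q)$, and all adjacency eigenvalues except the largest have absolute value at most $q^{(n-2)/2}$.
\end{prop}

Fix $m\geq2$, let $q$ be large, and let $V$ be the vertex set of $\Gamma=\Gamma(2m+1,q)$. For $0\leq i\leq2m-1$, the common neighbors of a clique of size $i$ induce a copy of $\Gamma(2m+1-i,q)$. Choose $v_1,\dots,v_{2m}$ one after the other, each uniformly among the common neighbors of the previous ones. The result is a uniformly random ordered clique, so its distribution is invariant under permutations of the indices. To a polynomial $g(t)=\sum_{j=0}^{2m}a_jt^j$, we assign the set function
\[
\tilde g(x)=\sum_{j=0}^{2m}a_j\,\bE\bigl[x_{v_1}\cdots x_{v_j}\bigr]
\]
on $V$. The map $g\mapsto\tilde g$ is linear, and $\tilde g(t\one_V)=g(t)$. Every monomial of $\tilde g$ corresponds to a clique of $\Gamma$, and the coefficients of the monomials of degree $j$ have the sign of $a_j$.

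\begin{lem}\label{lem:lift}
Let $g$ be a fixed polynomial of degree at most $2m$. Then $\|\tilde g\|\leq\max_{[0,1]}|g|+o(1)$ as $q\to\infty$. If $g'<0$ on $[0,1]$, then $\tilde g$ is decreasing for all large $q$. If $g''<0$ on $[0,1]$, then $\tilde g$ is submodular for all large $q$.
\end{lem}
\begin{proof}
Fix $X\subseteq V$. The implied constants below depend only on $m$ and $g$. For $0\leq i\leq2m-1$, let $\rho_i$ be the fraction of the common neighbors of $v_1,\dots,v_i$ that belong to $X$. For $i\leq2m-2$, these common neighbors induce a regular graph whose nontrivial eigenvalues, divided by the degree, are $O(q^{-1/2})$ in absolute value. Applying its normalized adjacency matrix to the mean-zero function $\one_X-\rho_i$ gives
\[
\bE\bigl[(\rho_{i+1}-\rho_i)^2\bigm|v_1,\dots,v_i\bigr]=O(1/q).
\]
Hence $\bE[\,|\rho_j-\rho_i|\mid v_1,\dots,v_i]=O(q^{-1/2})$ for $i\leq j\leq2m-1$. Since $\Pr[v_{j+1}\in X\mid v_1,\dots,v_j]=\rho_j$, induction on $j$ yields
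\begin{equation}\label{eq:count}
\Pr[v_{i+1},\dots,v_j\in X\mid v_1,\dots,v_i]=\rho_i^{\,j-i}+O(q^{-1/2})\qquad\text{for }i\leq j\leq2m.
\end{equation}

Let $L=\{u_1,\dots,u_i\}\subseteq V$ have size $i\in\{0,1,2\}$. If $L$ is not a clique, then $\partial_L\tilde g\equiv0$. Otherwise, let $\pi_L>0$ be the probability that $(v_1,\dots,v_i)=(u_1,\dots,u_i)$, and let $\rho$ be the value of $\rho_i$ on this event. There are $j!/(j-i)!$ ways to place $u_1,\dots,u_i$ among $j\geq i$ positions. By permutation invariance and~\eqref{eq:count},
\[
\partial_L\tilde g(X)=\pi_L\sum_{j\geq i}a_j\frac{j!}{(j-i)!}\bigl(\rho^{j-i}+O(q^{-1/2})\bigr)=\pi_L\bigl(g^{(i)}(\rho)+O(q^{-1/2})\bigr).
\]
The three statements are the cases $i=0,1,2$.
\end{proof}

\subsection{The optimal constants}

\begin{thm}\label{thm:sharp}
Let $S\subseteq\{3,4,\dots\}$ be a set whose smallest element is an odd number $k\geq5$. Then
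\[
c_+(S)=c_-(S)=\kappa_k.
\]
The same values are obtained if only finite domains are considered.
\end{thm}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. Write $k=2m+1$, so that $m\geq2$, and let $g_*$ and $Q$ be as in Lemma~\ref{lem:markov}(b).

For diff-decompositions, consider the function $g_*(|X|/n)$ on $[n]$. It is submodular, has norm at most $1$, and its multilinear polynomial has degree less than $k$. So it belongs to $\cW_S$. By~\eqref{eq:diff}, the second component of any monotonic diff-decomposition has norm at least $n(g_*(1-1/n)-g_*(1))$, which tends to $\kappa_k$.

For sum-decompositions, assume that every member of $\cW_S$ over a finite domain has a $c$-bounded one. We show that $c\geq\kappa_k$. Since $m\geq2$, the polynomial $Q$ has a simple zero in $(0,1)$. Hence $Q$ takes the value $\eta$ in $(0,1)$ for all sufficiently small $\eta\in(0,1)$. Fix such an $\eta$, put $A=2\max_{[0,1]}|Q|+2$, and define the polynomial $f$ by
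\[
f''=2\eta Q-\eta^2,\qquad f(0)=0,\qquad f'(0)=-A\eta.
\]
It has degree $m+1$ and a positive leading coefficient. On $[0,1]$, we have $f'<0$ and $|f|\leq2A\eta$. Moreover,
\begin{equation}\label{eq:squares}
g_*''=-Q^2,\qquad(g_*+f)''=-(Q-\eta)^2.
\end{equation}

For $\delta>0$, let $g(t)=g_*(t)-\delta t^2$. By Lemma~\ref{lem:lift}, we can choose $q$ so that $\tilde g$ and $\tilde g+\tilde f$ are submodular, $\tilde f$ is decreasing, and $\|\tilde g\|+\|\tilde f\|\leq1+2A\eta+2\delta$. With two new elements $z$ and $e$, define a function on $V+z+e$ by
\[
\psi=\tilde g+x_ex_z\tilde f.
\]

\begin{cl}
$\psi\in\cW_S$.
\end{cl}
\begin{claimproof}
We have $\tilde g(\emptyset)=\tilde f(\emptyset)=0$. As $\tilde f$ is decreasing, the derivatives $\partial_{ez}\psi=\tilde f$, $\partial_{zv}\psi=x_e\partial_v\tilde f$ and $\partial_{ev}\psi=x_z\partial_v\tilde f$ are nonpositive for $v\in V$. For fixed $x_e,x_z\in\{0,1\}$, the function $\psi$ equals $\tilde g$ or $\tilde g+\tilde f$. Thus $\psi$ is submodular.

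The degree of $\tilde g$ is less than $k$. The degree of $x_ex_z\tilde f$ is $m+3\leq2m+1=k$, and its monomials of top degree have positive coefficients. So $\partial_L\psi$ is a nonnegative constant if $|L|=k$, and it is zero if $|L|>k$. Since $k$ is odd, \eqref{eq:alt} holds for every order in $S$.
\end{claimproof}

We apply Lemma~\ref{lem:forcing} on $J=V+z$ with $\psi_0=\tilde g$ and $\psi_1=\tilde g+x_z\tilde f$, and obtain a decreasing component $\chi$. If $u,v\in J$ do not form an edge of $\Gamma$, in particular if one of them is $z$, then $\partial_{uv}\psi_0\equiv0$, and hence $\partial_{uv}\chi\equiv0$. It follows that $\chi=\chi_0+bx_z$, where $b\in\bR$ and every monomial of $\chi_0$ corresponds to a clique of $\Gamma$; compare \cite[Lemma~7.2]{bgils}. As $\Gamma$ is $K_{2m+1}$-free, the polynomial $h(t)=\chi_0(t\one_V)$ has degree at most $2m$. It satisfies $h(0)=0$ and $|h|\leq c(1+2A\eta+2\delta)$ on $[0,1]$.

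The function $\chi_0$ is submodular. Setting $x_z=0$ and $x_z=1$ in $\psi_1-\chi$ shows that $\tilde g-\chi_0$ and $\tilde g+\tilde f-\chi_0$ are increasing and submodular. By~\eqref{eq:line}, the polynomials $h$, $g-h$ and $g+f-h$ are concave on $[0,1]$, and $h'(1)\leq g'(1)$.

Now let $\delta\to0$. The polynomials $h$ have bounded degree and bounded norm, so they have a limit point $h_*$. In view of~\eqref{eq:squares}, it satisfies $h_*(0)=0$, $h_*'(1)\leq-\kappa_k$, $|h_*(1)|\leq c(1+2A\eta)$, and
\[
0\leq-h_*''\leq\min\bigl\{Q^2,(Q-\eta)^2\bigr\}\qquad\text{on }[0,1].
\]
Thus $h_*''$ has a multiple zero at each of the $m-1$ zeros of $Q$. Its degree is at most $2m-2$, so it is a constant multiple of $Q^2$. It also vanishes at a point where $Q=\eta\neq0$, and so $h_*''\equiv0$. Therefore $h_*(1)=h_*'(1)\leq-\kappa_k$, which gives $\kappa_k\leq c(1+2A\eta)$. Letting $\eta\to0$ completes the proof.
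\end{proof}

\begin{rem}
The assumption $k\geq5$ was used for the existence of a zero of $Q$ and for the inequality $m+3\leq k$. We make no claim about optimal constants when $3\in S$.
\end{rem}

\section{Conclusions and open problems}
\label{sec:open}

We showed that, for bounded submodular set functions, weak alternation of a prescribed set of orders guarantees a monotonic decomposition exactly when one of the orders is odd. When the smallest prescribed order is odd and at least $5$, we determined the optimal constant for both types of decomposition. Two questions remain.

\medskip

1. \textbf{Mixed sets of orders.} Suppose that $S$ contains an odd number but its smallest element is even. Then $c_+(S)$ and $c_-(S)$ are finite by Theorem~\ref{thm:upper}, but Theorem~\ref{thm:sharp} does not apply. \emph{Is $c_+(S)=c_-(S)$ whenever $3\notin S$?} A natural test case is $S=\{4,5,6,\dots\}$.

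\medskip

2. \textbf{The size of the ground set.} For general submodular functions, the examples in \cite[Section~5.2]{bgils} need a constant that is linear in the number of elements. The hypergraphs in Section~\ref{sec:even} force a constant of order $r$, but their number of vertices is at least exponential in $r$. \emph{How fast does the optimal constant for sum-decompositions of weakly $4$-alternating submodular functions grow with the number of elements?}

\end{document}
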